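# Near-Minimum Fill Orderings for Customized Interior Point Solvers: A Polylogarithmic Approximation for Graphs of Bounded Clique Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents an ordering algorithm with a guarantee on the fill of a sparse symmetric factorization, that is, on the number of zeros that become non-zero. Customized Interior Point Method (IPM) solvers fix an ordering offline and carry all of its fill into the generated code. Earlier approximation ratios for fill grow polynomially with the maximum degree or with the optimum itself. Here, a deterministic polynomial-time algorithm is shown to achieve the ratio O(ω³ log⁸ n) on every graph with n vertices and clique number ω. The ratio is therefore polylogarithmic for all graphs of bounded clique number, including all bipartite graphs, regardless of their density. This covers the regularized augmented system of every Second Order Cone Program (SOCP) whose cones have bounded dimension, with no assumption on the constraint matrix. The proof shows that some near-optimal ordering stays close to a computable reference ordering, and then rounds a linear relaxation of this property. The result is theoretical, and no polylogarithmic ratio on fill is claimed for graphs with large cliques.

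## 1 Introduction

Onboard powered descent guidance requires convex programs to be solved quickly on slow processors with little memory. Dueri, Açıkmeşe, Scharf, and Harris [1] meet this requirement by generating an IPM solver for a fixed sparsity pattern, following the code generation approach of [2]. A permutation is selected offline, memory is allocated statically, and the factorization is written out as explicit code. Every fill entry thus costs both storage and instructions, and code size is the limit on customization reported in [1]. The permutation used there comes from the Approximate Minimum Degree heuristic [3].

Since the permutation is computed only once, it is natural to ask how close to optimal it can be made. Minimizing fill exactly is NP-hard [4], and two kinds of approximation have been studied. Agrawal, Klein, and Ravi [5] approximate the *total size* of the factor, which includes the entries of the input matrix. Natanzon, Shamir, and Sharan [6] approximate the *fill* itself. If the optimum is φ, their algorithm creates at most 8φ² entries, and they obtain a polylogarithmic ratio when the maximum degree is bounded. See [7] for an account of both problems.

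The distinction matters for dense patterns. For example, the complete bipartite graph with sides of sizes s ≤ N has sN edges and minimum fill s(s−1)/2. A bound relative to the total size then permits far more fill than is necessary.

This paper removes the dependence on degree and density from the approximation of fill. Apart from logarithms, the ratio depends only on the size of the largest clique. This parameter suits conic optimization: dense rows and columns of the constraint matrix raise the degrees in the augmented Newton system, but its cliques are limited by the cone dimensions. For the guidance problems in [1], these cliques have at most five vertices.

Several earlier ideas are used. The preprocessing starts from a vertex partition of the kind used in [6, 8]. The existence proof is a form of nested dissection [9], and the reference ordering is the smallest-last ordering of [10]. Cuts are selected by region growing [11, 12], within a recursion similar to those for spreading metrics [13]. The main new ingredients are the structure of near-optimal orderings in Theorem 2 and the relaxation built on it.

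The remainder of the paper proceeds as follows: Section 2 formulates the problem, states the main result, and describes the preprocessing; Section 3 establishes the structure of near-optimal orderings; Section 4 gives the linear relaxation; Section 5 presents and analyzes the ordering algorithm; Section 6 applies it to IPMs; and Section 7 concludes.

## 2 Minimum-Fill Ordering for Solver Customization

This section reviews the graph model of symmetric elimination and states the main result. It concludes with a reduction that isolates the part of the graph responsible for fill.

### 2.1 Review of the Problem Formulation

Let G = (V, E) be the graph of the off-diagonal entries of a symmetric matrix of order n ≥ 2, and let ω be the size of its largest clique. For C ⊆ V, let N(C) be the set of vertices outside C with a neighbor in C, and let N[C] = C ∪ N(C). A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*.

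Given an ordering σ of V, let C_v be the component containing v in the subgraph induced by v and the vertices before it. Define

$$d_\sigma(v)=|N(C_v)|,\qquad \operatorname{fill}(\sigma)=\sum_{v\in V} d_\sigma(v)-|E|. \tag{1}$$

The following standard facts are used [14, 15].

- Column v of the factor has d_σ(v) structural non-zeros below the diagonal. The *filled graph*, which joins each v to N(C_v), is chordal, and each N(C_v) is a clique in it.
- The first vertex p of N(C_v) is the parent of v in the *elimination forest*. The set C_v consists of v and its descendants, and d_σ(p) ≥ d_σ(v) − 1.
- A connected set whose last vertex is z is contained in C_z.
- A chordal graph has a *perfect elimination ordering*, computable in polynomial time, in which the later neighbors of each vertex form a clique. It also has a *clique tree*, whose nodes carry the maximal cliques as bags and in which the bags containing any one vertex form a subtree.

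**Problem 1.** *Minimum Fill-In*

$$\varphi=\min_\sigma \operatorname{fill}(\sigma)=\min\{|E(H)\setminus E| : H \text{ is a chordal graph on } V,\ H\supseteq G\}.$$

The clique number enters through the following observation.

**Lemma 1.** *Let H ⊇ G, and let f(v) be the number of edges of H at v that are not in G. For every s ≥ 0, a clique of H contains at most ωs vertices with f(v) + 1 ≤ s.*

*Proof.* On these vertices, the complement of G has maximum degree at most s − 1, so it can be properly colored with at most s colors. Each color class is a clique of G. ∎

### 2.2 Main Result

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given a graph with n vertices and clique number ω, returns an ordering with fill O(ω³ log⁸ n)·φ. The algorithm does not need to know ω.*

All implied constants in this paper are absolute. Table 1 places the theorem among earlier results, with d denoting the maximum degree. The bound of [6] remains stronger for very small d.

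| Year | Result |
|---|---|
| 1981 | Minimum fill is NP-hard [4]. |
| 1993 | Total size within O(√d log⁴ n), and within O(√n log^{3.5} n) in general [5]. |
| 2000 | Fill within O(d^{2.5} log⁴(nd)), and within 8φ in general [6]. |
| 2014 | No constant ratio for total size, assuming the Small Set Expansion Conjecture [16]. |
| 2016 | No polynomial-time approximation scheme for either objective unless P = NP [7]. |
| Here | Fill within O(ω³ log⁸ n), for any degree and density. |

*Table 1: Approximation Results for Elimination Orderings*

### 2.3 Preprocessing

An edge uv lies on a hole exactly when u and v remain connected after deleting that edge and their common neighbors. Compute a maximal matching among the edges that lie on holes. Let M be the set of matched vertices, and let B = V \ M. No hole has an edge inside B, so G[B] is chordal.

Let G₀ be obtained from G by deleting all edges inside B. The next lemma shows that it suffices to order G₀.

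**Lemma 2.** *Given a chordal graph H′ ⊇ G₀, a chordal graph between G and G ∪ H′ can be computed in polynomial time.*

*Proof.* Consider any graph J on a subset of V such that (i) no hole of J has an edge inside B, and (ii) every edge of J not inside B belongs to H′. A chordal graph between J and J ∪ H′[V(J)] is constructed by induction on |V(J)|. Neighborhoods in this proof refer to J.

For v ∈ B and a component D of J − N[v], call S = N(D) a *separator at v*. Note that S ⊆ N(v). Two non-adjacent vertices x, y ∈ S lie on a hole, formed by x, v, y and a shortest path through D. By (i), such x and y lie outside B.

*Case 1. Some vertex is adjacent to all others.* Delete it, apply induction, and restore it.

*Case 2. Some separator S = N(D) at a vertex v ∈ B is a clique of J ∪ H′.* Complete S to a clique in both J[D ∪ S] and J − D. Both graphs are smaller than J. The new edges belong to H′ and are not inside B, so (ii) persists.

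A hole in either graph has at most two vertices in S. If it uses a new edge xy, replace that edge by the path through v in the first graph, or by a shortest path through D in the second. This gives a hole of J, so (i) persists. Apply induction to both graphs and glue the results along the clique S, which preserves chordality.

*Case 3. Neither case applies.* It suffices to show that every edge vv′ inside B belongs to H′, since H′[V(J)] is then the required graph.

If N[v] = N[v′], take any separator S at v. One exists because v is not adjacent to all other vertices. Otherwise, after exchanging v and v′ if necessary, there is a separator S at v that contains v′. Since v′ ∈ B, it is adjacent to every other vertex of S. In both situations, S ⊆ N[v] ∩ N[v′].

As Case 2 fails, S contains vertices x and y that are non-adjacent in J ∪ H′. They lie outside B, so v, x, v′, y is a cycle of H′. Its only possible chord is vv′.

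Finally, the two graphs in Case 2 have disjoint sets of non-edges, and together they have fewer non-edges than J. Hence the recursion has polynomial size. ∎

For the analysis, fix an optimal chordal graph H ⊇ G, and let f_H(v) be the number of added edges at v. Let B₀ consist of the vertices of B whose neighborhood in G₀ is a clique of H, and let U = V \ B₀. Form H₀ from H[U] by joining each vertex of B₀ to its neighbors in G₀. Then H₀ is chordal, it contains G₀, and B₀ is independent in it.

**Lemma 3.** *|U| = O(ωφ) and |E(H₀)| − |E(G₀)| = O(ω²φ).*

*Proof.* In a chordal graph, each edge of a cycle forms a triangle with another vertex of the cycle. Thus each edge on a hole of G has an endpoint with f_H > 0. At most 2φ vertices have f_H > 0, so |M| ≤ 4φ.

A vertex v ∈ B \ B₀ has two neighbors in M that are non-adjacent in H. One of them precedes v in a perfect elimination ordering of H. By Lemma 1, each vertex of M has at most ω later neighbors with f_H = 0. Therefore |U| ≤ |M| + 2φ + ω|M|.

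An edge of H₀ that is not in G₀ is either one of the φ added edges or an edge of G[B ∩ U]. The latter graph is chordal, so it has at most ω|U| edges. ∎

In Sections 3–5, neighborhoods and the quantities in (1) refer to G₀, whose clique number is at most ω.

## 3 Structure of Near-Optimal Orderings

This section shows that G₀ has a near-optimal ordering whose column counts are close to computable values and whose elimination forest is shallow relative to those values. The constructions use H₀ and are needed only for the analysis.

Let m(v) + 1 be the size of the largest clique of H₀ containing v. For v ∈ B₀, m(v) is the degree of v. Let ν = 1 + log₂ n.

### 3.1 Dissection of a Clique Tree

**Definition 1.** Let U ⊆ U′ ⊆ V. A weight q is *admissible* on U′ if:

- it vanishes outside U′ and takes values in {1, 2, 4, …}, bounded by 128n², on U′;
- for every s ≥ 0, each clique of H₀[U′] has at most s/8 vertices with q(v) ≤ s.

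Write Q = Σ_v q(v).

**Lemma 4.** *If q is admissible, then*

$$\sum_{v\in U'} m(v)\le |E(H_0[U'])|+2Q. \tag{2}$$

*Moreover, there are an ordering σ that begins with V \ U′ and non-negative integers ρ(v) ≤ 896n², vanishing outside U′, such that Σρ(v) = O(Q) and:*

*(a) m(y) + q(y) ≤ m(z) + ρ(z) whenever y ∈ C_z;*

*(b) d_σ(z) ≤ m(z) + ρ(z) for every z;*

*(c) for every vertex u and interval I of length s ≥ 1, at most Λ₀s vertices z ∈ U′ satisfy u ∈ C_z, ρ(z) ≤ s, and m(z) ∈ I, where Λ₀ = O(log² n).*

*Proof.* Take a perfect elimination ordering of H₀[U′], and let d⁺(v) count later neighbors. Each v ∈ U′ lies in a clique of H₀[U′] of size at least m(v). That clique has at least γ(v) = m(v) − 1 − d⁺(v) vertices before v.

If γ(v) > q(v), admissibility implies that at least γ(v)/2 of these vertices have weight greater than q(v). Conversely, a vertex u has at most q(u)/8 later neighbors of smaller weight. Hence Σγ(v) ≤ Q + Q/4. Admissibility also gives q ≥ 8 on U′, and (2) follows.

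*Construction.* Take a clique tree of H₀ and delete the vertices outside U′ from its bags. Let β_x be the bag at node x and T_v the subtree of bags containing v. For each v ∈ U′, fix a node x_v ∈ T_v whose bag has size at least m(v). Let τ(v) be the least multiple of q(v) that exceeds m(v) + q(v).

The vertices of U′ are *selected* in a sequence of steps. To *split at x* means to select all unselected vertices of β_x and delete the node x. The components of the remaining forest are called *regions*. The subtree of an unselected vertex lies within one region.

For a region R that still has unselected vertices, define:

- ∂R, the set of selected vertices that occur in its bags;
- τ, the largest value τ(v) among its unselected vertices;
- k, the largest weight among those attaining τ;
- Z, the set of its unselected vertices with τ(v) = τ and q(v) = k.

An unselected vertex of β_x has weight at most τ − |β_x|. Therefore, if β_x contains j > 0 unselected vertices, then

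$$j\le(\tau-|\beta_x|)/8. \tag{3}$$

One of three steps is applied to R.

*Boundary step: |∂R| > τ.* For each edge of R and each of its two sides, count the vertices u ∈ ∂R for which T_u ∩ R lies entirely on that side. Direct the edge toward a side with the larger count, and split at a sink x. Put g = |∂R \ β_x|, and assign ρ = 2g to the j newly selected vertices. By (3), j ≤ g/8.

Consider a component of R − x that contains T_u ∩ R for exactly g′ vertices u ∈ ∂R. At least g′ vertices of ∂R are absent from this component, because x is a sink. At least g − g′ are absent as well. Thus at least g/2 are absent, and the boundary of each new region has size at most

$$|\partial R|-g/2+j\le|\partial R|-3j. \tag{4}$$

*Halving step: |∂R| ≤ τ and |Z| > k.* Split at a node x such that each component of R − x contains x_v for at most half of the vertices v ∈ Z. Assign ρ = 7k to the newly selected vertices.

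The node x lies on the path between two nodes x_v and x_{v′}, possibly equal, with v, v′ ∈ Z. Both bags have size at least τ − 2k, so by (3) each contains at least τ − 3k vertices of ∂R. They therefore share at least τ − 6k vertices of ∂R, all of which lie in β_x. By (3), at most k vertices are selected.

*Final step: |∂R| ≤ τ and |Z| ≤ k.* Select Z, assign ρ = 7k to its vertices, and leave the tree unchanged.

Every step deletes a node or selects a vertex, so the process ends. Let σ list V \ U′ first and then U′ in reverse order of selection.

*Properties (a) and (b).* Let z be selected in region R, and let D(z) be |∂R| plus the number of vertices selected before z in the same step. In the three steps, m(z) is at least |∂R| − g, τ − 6k, and τ − 2k, respectively. Consequently,

$$m(z)<\tau\le m(z)+\rho(z),\qquad D(z)\le m(z)+\rho(z). \tag{5}$$

The neighbors of each vertex of B₀ form a clique of H₀. Hence C_z ∩ U′ is connected in H₀, and it consists of vertices that are unselected in R at the start of the step. Likewise, each vertex of N(C_z) occurs in a bag of R. Thus d_σ(z) ≤ D(z), which proves (b).

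For y ∈ C_z ∩ U′, (a) follows from m(y) + q(y) < τ. Any other y ∈ C_z has a neighbor p ∈ C_z ∩ U′, and m(y) ≤ m(p), which proves (a) for y. If z ∉ U′, then C_z = {z} and both properties are immediate.

*Total slack.* Final steps contribute at most 7Q to Σρ.

For halving steps, fix (τ, k), and suppose that n′ vertices have these values. The steps with 2ⁱk < |Z| ≤ 2ⁱ⁺¹k have disjoint sets Z. Summing over i ≥ 0 gives at most 2n′/k steps, each contributing at most 7k². Halving steps therefore contribute at most 14Q.

In a boundary step, the j newly selected vertices form a clique, so at least half have weight greater than 4j. Hence Σj² ≤ Q/2.

The same step separates at least g²/4 pairs in ∂R: each of the g vertices outside β_x is separated from the vertices absent from its component. The subtrees of such a pair are disjoint within R. Since pairwise intersecting subtrees have a common node, they are disjoint in the whole tree, and the pair is a non-edge of H₀. The regions meeting both subtrees are nested, so no pair is separated twice.

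The sum ΣD(z) counts every edge of H₀[U′] and every pair that ever lies in a common boundary. By (2) and (5), Σg² ≤ 4(Σρ + 2Q). The Cauchy–Schwarz inequality now gives

$$\sum\rho\le 21Q+2\sum jg\le 21Q+\sqrt{8Q\left(\sum\rho+2Q\right)},$$

so Σρ = O(Q).

*Property (c).* If u ∉ U′, replace it by its parent; if it has none, there is nothing to prove. The counted vertices are selected in the chain of steps whose region contains T_u while u is unselected. Along this chain, τ does not increase.

Write I = [y, y + s]. By (5), only the part of the chain with τ ∈ [y, y + 2s] matters. For each k, there are at most 2s/k + 1 possible values of τ. Each pair (τ, k) accounts for at most ν halving and final steps. As there are O(log n) values of k,

$$\sum_{\text{halving and final steps}}\min(k,s)=O(s\log^2 n). \tag{6}$$

This bounds the number of counted vertices selected in those steps.

For boundary steps, clip |∂R| to the interval [y − s, y + 2s]. A halving or final step raises the clipped value by at most min(k, 3s), and a boundary step never raises it. A boundary step that selects a counted vertex has |∂R| ∈ [y, y + 2s] and j ≤ s. By (4), it lowers the clipped value by at least j, unless it ends the chain. Together with (6), this proves (c). ∎

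### 3.2 A Computable Reference Ordering

Repeatedly delete a vertex of minimum degree from G₀, *without adding any edges*, and let π be the order of deletion [10]. Let N⁺(v) be the set of neighbors that follow v in π, and define

$$b(v)=|N^+(v)|,\qquad c(v)=\max\{b(u): u=v \text{ or } u \text{ precedes } v \text{ in }\pi\}.$$

Then Σb(v) = |E(G₀)|, so

$$\operatorname{fill}(\sigma)=\sum_v\big(d_\sigma(v)-b(v)\big). \tag{7}$$

The ordering π may itself have large fill. Nevertheless, it predicts the clique sizes of H₀ with small total error. Let e(v) be the difference between the largest and smallest of b(v), c(v), and m(v).

**Lemma 5.** *Σe(v) = O(ω²φ log² n).*

*Proof.* For v ∈ U, let q(v) be the least power of two that is at least 16ω(f_H(v) + 1). By Lemma 1, a clique of H[U] has at most s/16 vertices of weight at most s. Thus q is admissible on U, and Q = O(ω²φ) by Lemma 3. Apply Lemma 4, and set

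$$\ell(z)=\max\Big\{m(z),\ \max_{y\in C_z}d_\sigma(y)\Big\},\qquad h(z)=\ell(z)-m(z).$$

First, c(z) ≤ ℓ(z). Indeed, z belongs to an induced subgraph Y of minimum degree c(z). Let y be the first vertex of Y ∩ C_z in σ. Each neighbor of y in Y lies in C_z or in N(C_z), and in either case it follows y. Thus d_σ(y) ≥ c(z).

Next, suppose that h = h(z) > 4ρ(z), which requires z ∈ U. Some descendant of z has column count m(z) + h, whereas d_σ(z) < m(z) + h/4. Column counts drop by at most one from child to parent. Hence at least h/2 vertices y ∈ C_z satisfy

$$m(z)+h/2\le d_\sigma(y)\le m(z)+h.$$

For these vertices, (a) and (b) give ρ(y) ≥ h/4. In particular,

$$\rho(z)\le\rho(y),\qquad d_\sigma(y)-4\rho(y)\le m(z)\le d_\sigma(y).$$

By (c), a fixed y arises in this way for at most 4Λ₀ρ(y) vertices z. It follows that

$$\sum h(z)\le(4+8\Lambda_0)\sum\rho(z)=O(\omega^2\varphi\log^2 n).$$

Finally, (2) and Lemma 3 give Σ(m − b) ≤ |E(H₀)| − |E(G₀)| + 2Q = O(ω²φ). Since b ≤ c ≤ ℓ and m ≤ ℓ,

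$$e\le(\ell-b)+(\ell-m)=2h+m-b.$$

Summing completes the proof. ∎

The following theorem restates the structure using only the computable quantities b and c.

**Theorem 2.** *There are an ordering σ of G₀ and slacks r(z) ∈ {0, 1, 2, 4, …}, each at most 2¹¹n², with*

$$\Gamma:=\sum_z r(z)=O(\omega^2\varphi\log^2 n),$$

*such that, for Λ = 3Λ₀:*

*(i) 2c(t) − b(t) ≤ b(z) + r(z) whenever t ∈ C_z;*

*(ii) d_σ(z) ≤ b(z) + r(z);*

*(iii) if r(z) = 0, then C_z = {z} and N(z) = N⁺(z);*

*(iv) for every vertex u and interval I of length s ≥ 1, at most Λs vertices z satisfy u ∈ C_z, 0 < r(z) ≤ s, and c(z) ∈ I.*

*Proof.* Let U′ = U ∪ {v : e(v) > 0}. On U′, let q′(v) be the least power of two that is at least q(v) + 16e(v), with q as in Lemma 5. A clique contains at most s/16 vertices of U with q′ ≤ s. It contains at most one vertex of U′ \ U, whose weight is at least 16. Thus q′ is admissible.

Apply Lemma 4 to q′. On U′, let r be ρ + e rounded up to a power of two, and let r = 0 elsewhere. Lemmas 4 and 5 bound Γ. For t ∈ C_z,

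$$2c(t)-b(t)\le m(t)+2e(t)\le m(t)+q'(t)\le m(z)+\rho(z)\le b(z)+r(z),$$

which is (i). Property (ii) follows from (b).

A vertex outside U′ precedes all its neighbors in σ, and b(z) = m(z) is its degree. This gives (iii). For the vertices in (iv), m(z) lies in an interval of length 3s, so (c) applies. ∎

Taking t = z in (i) also gives

$$\sum_z\big(c(z)-b(z)\big)\le\Gamma. \tag{8}$$

## 4 Convex Relaxation of the Ordering Problem

The properties in Theorem 2 are now relaxed to linear constraints. The index s ranges over the powers of two from 1 to 2¹¹n², and z, t, u range over V. The variables are non-negative and have the following intended meanings:

- p_{zs} indicates that r(z) = s;
- x_{zs}(t) indicates that, in addition, t ∈ C_z;
- w_{zs}(t, u) indicates that, in addition, u ∈ N[C_z].

**Problem 2.** *Relaxed Ordering Problem*

Minimize Σ_{z,s} s·p_{zs} subject to

$$w_{zs}(t,u)\le x_{zs}(t)\le p_{zs},\qquad w_{zs}(t,u)=x_{zs}(t)\ \text{ if } u\in N^+(t), \tag{9}$$

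$$x_{zs}(t)=0\quad\text{if } 2c(t)-b(t)>b(z)+s, \tag{10}$$

$$\sum_u\max\{0,\ w_{zs}(t,u)-x_{zs}(u)\}\le\big(b(z)+s\big)\,x_{zs}(t), \tag{11}$$

$$\sum_{s\le k}\ \sum_{z:\ y\le c(z)\le y+k}x_{zs}(u)\le\Lambda k\quad\text{for all integers } y \text{ and } k\ge1, \tag{12}$$

$$\sum_{z\in P}\sum_s w_{zs}(t,u')+\sum_{z\in P'}\sum_s w_{zs}(t,u)\ge1. \tag{13}$$

Constraint (13) is imposed for all u, u′ ∉ N⁺(t), all paths P from t to a neighbor of u, and all paths P′ from t to a neighbor of u′. A path may consist of t alone.

**Lemma 6.** *Problem 2 can be solved in polynomial time, and its optimal value is at most Γ.*

*Proof.* Give the variables their intended values for the ordering of Theorem 2. Constraint (9) is immediate, and (10)–(12) follow from (i), (ii), and (iv).

For (13), let z be the last vertex of P ∪ P′ in σ. Then P ∪ P′ ⊆ C_z, so t ∈ C_z and u, u′ ∈ N[C_z]. If r(z) were zero, (iii) would give P = {t} and u ∈ N⁺(t), which is excluded. Thus z contributes at least one to (13).

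Constraint (11) becomes linear after introducing slack variables, and only polynomially many instances of (12) are non-redundant. For fixed t, u, u′, a violation of (13) is found by two shortest path computations. The ellipsoid method therefore solves the problem in polynomial time [17]. ∎

## 5 The Ordering Algorithm

Fix an optimal solution of Problem 2. This section converts it into an ordering by repeatedly selecting a cut and placing it after all vertices that remain unselected.

### 5.1 Selection of Cuts

The following form of region growing [11, 12] controls two costs simultaneously. The length of a path is the sum of the lengths of all its vertices.

**Lemma 7.** *Let C be a connected vertex set with rational lengths λ(z) ≥ 0 and integer costs 0 ≤ Δ(z) ≤ n. Suppose that two vertices, possibly equal, are at distance at least 1/2 in G₀[C]. Then sets ∅ ≠ X ⊆ K ⊆ C can be found in polynomial time such that |K \ X| ≤ |C|/2, no edge joins K \ X to C \ K, and*

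$$|X|\le\alpha\sum_{z\in K}\lambda(z),\qquad \sum_{z\in X}\Delta(z)\le\alpha\sum_{z\in K}\Delta(z)\lambda(z), \tag{14}$$

*where α = O(log n).*

*Proof.* The open balls of radius 1/4 about the two vertices are disjoint. Measure distances from the vertex with the smaller ball. For 0 ≤ θ < 1/4, let

$$K_\theta=\{z:\operatorname{dist}(z)-\lambda(z)\le\theta\},\qquad X_\theta=\{z\in K_\theta:\operatorname{dist}(z)>\theta\}.$$

The set K_θ \ X_θ lies in the smaller ball, and all its neighbors in C lie in K_θ. A shortest path to the other vertex meets X_θ, so X_θ is non-empty.

Let ψ be either the constant cost 1 or the cost Δ, and put

$$\Psi(\theta)=\int_0^\theta\psi(X_{\theta'})\,d\theta'\le\sum_{z\in K_\theta}\psi(z)\lambda(z).$$

Call θ bad if ψ(X_θ) > αΨ(θ). Since ψ is integral, Ψ′ ≥ (1 + αΨ)/2 at almost every bad radius. Also Ψ ≤ n², so the bad radii have measure at most (2/α) ln(1 + αn²). This is less than 1/8 for a suitable α = O(log n).

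Hence some radius is good for both costs. There are O(n) distinct pairs (K_θ, X_θ), and (14) can be tested for each. ∎

Now let C be a component of the unselected vertices, let W = N(C), and let t be the last vertex of C in π. Then N⁺(t) ⊆ W. Put

$$W_t=W\setminus N^+(t),\qquad a=|W_t|=|W|-b(t),\qquad \Delta(z)=c(t)-b(z)\quad(z\in C).$$

Here Δ(z) ≥ 0, because b(z) ≤ c(z) ≤ c(t). If a > 0, define

$$\lambda_s(z)=\frac1a\sum_{u\in W_t}w_{zs}(t,u),\qquad \lambda(z)=\sum_s\lambda_s(z). \tag{15}$$

For u ∈ W_t, let P_u be a shortest path in G₀[C] from t to a neighbor of u. Averaging (13) over all ordered pairs in W_t gives (2/a) Σ_u λ(P_u) ≥ 1. Some P_u therefore has length at least 1/2, and Lemma 7 applies.

### 5.2 Algorithm Overview

> **Data:** a graph G.
>
> **Result:** an elimination ordering of G.
>
> 1. Compute G₀, the ordering π, and the values b and c.
> 2. Solve Problem 2.
> 3. While unselected vertices remain, perform a *round* on one of their components C:
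>    - compute t and a as in Section 5.1;
>    - if a = 0, select t;
>    - otherwise, obtain X from Lemma 7 with the lengths (15), and select X ∪ {t} in any order.
> 4. Reverse the order of selection, and form the filled graph H′ of G₀.
> 5. Apply Lemma 2, and return a perfect elimination ordering of the resulting graph.

### 5.3 Analysis of the Fill

*Proof of Theorem 1.* Every step takes polynomial time. Let Φ be the fill of the ordering of G₀ in Step 4, and let f(u) be the number of its fill edges at u, so that Σf(u) = 2Φ. By Lemma 2, it suffices to bound Φ.

Put μ(z) = Σ_s s·p_{zs}, so that μ(V) ≤ Γ. Whenever a vertex belongs to the set K of a round, it is either selected or left in a component of at most half the size. Each vertex therefore belongs to K in at most ν rounds, and

$$\sum_{\text{rounds}}\mu(K)\le\nu\Gamma. \tag{16}$$

A round with a = 0 contributes nothing to (7). In any other round, at most 2|X| vertices are selected, each with column count at most |W| + |X| = b(t) + a + |X|. Let Δ*(z) be the value of Δ(z) in the round that selects z. Then

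$$\Phi\le\sum_z\Delta^*(z)+2\sum_{\text{rounds}}|X|^2+2\sum_{\text{rounds}}a|X|. \tag{17}$$

The three terms are bounded in turn. If z ∈ C and x_{zs}(t) > 0, then (10) reads (c(t) − b(t)) + (c(t) − b(z)) ≤ s. Both summands are non-negative, so

$$\Delta(z)\le s,\qquad b(z)-b(t)\le s,\qquad c(t)-s\le c(z)\le c(t). \tag{18}$$

Note also that λ_s(z) ≤ x_{zs}(t) ≤ p_{zs}.

*First term.* By (14) and (18), Σ_{z∈X} Δ(z) ≤ αμ(K). The vertices t contribute at most Γ in total, by (8). Thus

$$\sum_z\Delta^*(z)\le(1+\alpha\nu)\Gamma. \tag{19}$$

*Second term.* By (12) and (18), Σ_{s′≤s} λ_{s′}(K) ≤ Λs. Hence

$$\lambda(K)^2\le2\sum_s\lambda_s(K)\sum_{s'\le s}\lambda_{s'}(K)\le2\Lambda\mu(K).$$

Combining this with (14) and (16) gives

$$\sum_{\text{rounds}}|X|^2\le2\alpha^2\Lambda\nu\Gamma. \tag{20}$$

*Third term.* By (9) and (11), for z ∈ C,

$$a\lambda_s(z)+b(t)x_{zs}(t)=\sum_{u\in W}w_{zs}(t,u)\le\big(b(z)+s\big)x_{zs}(t)+\sum_{u\in W}\min\{p_{zs},x_{zs}(u)\}.$$

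Let ε = 1/(16ανΛ). The set W is a clique of H′, so by Lemma 1 at most ωs/ε of its vertices have f(u) + 1 ≤ s/ε. Each other vertex has f(u) ≥ 1 and s ≤ 2εf(u). Using (18),

$$a\lambda_s(z)\le\Big(2+\frac\omega\varepsilon\Big)s\,p_{zs}+\sum_{u\in W:\ s\le2\varepsilon f(u)}x_{zs}(u). \tag{21}$$

Fix u, and consider all terms x_{zs}(u) > 0 that appear on the right of (21) in any round. Since u ∈ N(C), the set C lies within the component from which u was selected. Therefore

$$c(z)\le b(u)+\Delta^*(u)\le c(u)+\Delta^*(u).$$

Constraint (10), applied to x_{zs}(u), also gives c(z) ≥ c(u) − s. All of these pairs (z, s) are thus covered by a single instance of (12), with k = Δ*(u) + ⌊2εf(u)⌋. Each z belongs to K at most ν times, so the terms with z ∈ K sum to at most νΛ(Δ*(u) + 2εf(u)).

Summing (21) over s, over z ∈ K, and over rounds, and applying (14), yields

$$\sum_{\text{rounds}}a|X|\le\alpha\nu\Big(2+\frac\omega\varepsilon\Big)\Gamma+\alpha\nu\Lambda\Big(\sum_u\Delta^*(u)+4\varepsilon\Phi\Big). \tag{22}$$

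Substitute (19), (20), and (22) into (17). The coefficient of Φ on the right is 8ανΛε = 1/2, so this term can be moved to the left. Hence

$$\Phi=O(\omega\alpha^2\nu^2\Lambda\,\Gamma)=O(\omega\log^6n)\,\Gamma=O(\omega^3\log^8n)\,\varphi. \qquad ∎$$

## 6 Application to Interior Point Methods

Consider an SOCP with equality constraints Ax = b. Its Newton directions can be computed from the regularized augmented matrix

$$\begin{bmatrix}-D^{-2}&A^{T}\\ A&\delta I\end{bmatrix},\qquad\delta>0, \tag{23}$$

where D is the positive definite scaling matrix, with one diagonal block per cone. This matrix is quasi-definite, so it has a factorization with diagonal pivots under every symmetric permutation [18]. Regularized systems of this kind are used in embedded solvers [2, 19].

**Corollary 1.** *If every cone has dimension at most κ, an ordering of (23) with fill within a factor O(κ³ log⁸ n) of the minimum can be computed in polynomial time, for any sparsity pattern of A. Here n is the order of (23).*

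*Proof.* A clique in the graph of (23) contains at most one row of A and variables from at most one cone. Thus ω ≤ κ + 1, and Theorem 1 applies. ∎

Linear programs have κ = 1, and the powered descent problems in [1] have κ = 4.

The solver in [1] instead factors AD²Aᵀ, whose graph can contain large cliques. For such matrices, the bipartite case of Theorem 1 still gives a guarantee on the total size.

**Corollary 2.** *For any symmetric positive definite sparsity pattern of order n, an ordering whose Cholesky factor has O(log⁸ n) times the minimum number of structural non-zeros can be computed in polynomial time.*

*Proof.* Subdivide every edge of G once. The resulting graph is bipartite, and adding the edges of an optimal chordal supergraph of G makes it chordal. Its minimum fill is therefore at most |E| + φ.

Apply Theorem 1, and contract each subdivision vertex into one of its two original neighbors. Contraction preserves chordality, so the result is a chordal supergraph of G with O(log⁸ n)(|E| + φ) edges. ∎

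**Remark 1.** By the same reduction and [16], a constant ratio for fill on bipartite graphs is NP-hard to achieve under the Small Set Expansion Conjecture.

## 7 Conclusion

Minimum fill has been shown to admit a deterministic polynomial-time O(ω³ log⁸ n)-approximation. The ratio is polylogarithmic on graphs of bounded clique number, whatever their degrees and density. In particular, the fill of the regularized augmented system of any SOCP with bounded cone dimension can be brought within a polylogarithmic factor of its minimum when the solver is generated.

The algorithm has not been implemented. Its relaxation has O(n³ log n) variables and its constants are large, so no practical advantage over existing heuristics is claimed. Removing the dependence on ω, which would give a polylogarithmic ratio for fill on all graphs, is not achieved here and is left for future work.
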